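# How Much of a Spatial Field Do Its Joint Probability Density Functions Determine? Gaussianity and the Euler Characteristic

Claude

*Autonomous unpublished manuscript*

The joint densities of a stationary spatial process at pairs of sites can be estimated from irregularly positioned data, and they are used to judge whether the process is Gaussian. We ask what would follow if they were known to be Gaussian at every lag. For every continuous integrable covariance function on the plane, we construct a stationary, mixing, non-Gaussian field that is exactly Gaussian on every straight line, and even on every algebraic curve up to a prescribed degree. We then study the excursion sets of smooth fields with isotropic Gaussian joint densities. Their mean area and boundary length obey the Gaussian formulas. Their mean Euler characteristic obeys the Gaussian formula with one correction term, which we identify and bound. For each smooth, integrable, isotropic covariance, the correction can take any sufficiently small values at finitely many given levels. Among covariances with a given, sufficiently large, normalized fourth spectral moment, the bound is attained up to an absolute constant at all levels where it leaves the sign open. In particular, two isotropic, finitely dependent fields can share the same Gaussian joint densities while, throughout any prescribed bounded range of levels, one has on average more islands than holes and the other more holes than islands.

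KEY WORDS: Bivariate normality; Euler characteristic; Excursion set; Identifiability; Isotropy; Non-Gaussian random field; Transect data.

## 1. INTRODUCTION

Gaussian random fields are the default model in spatial statistics. The assumption is hard to examine, because the data usually consist of one realization at scattered sites. A common compromise is to check the distributions at one and two sites, and to proceed with the Gaussian model if these look normal; see Chilès and Delfiner (1999) and Emery (2005). Lu and Tjøstheim (2014) proposed kernel estimators of the joint density $f(x,y;\mathbf s)$ of $Y(\mathbf 0)$ and $Y(\mathbf s)$ for irregular sites, including an isotropic version. They used estimates at several lags to ask whether residual land prices in Tokyo form a Gaussian process. Their estimates looked clearly non-Gaussian. The opposite outcome would have been harder to interpret.

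This article is about that outcome. Call a stationary field *bi-Gaussian* if its distribution at every pair of sites is Gaussian. Must such a field be Gaussian? If not, do the Gaussian formulas for the excursion sets $\{\mathbf s:Y(\mathbf s)\ge u\}$ still hold? The most important of these gives the mean Euler characteristic, the number of islands minus the number of holes. It is used to approximate exceedance probabilities (Adler and Taylor 2007) and to test Gaussianity (Di Bernardino, Estrade, and León 2017). In continuous space, bivariate normality imposes uncountably many constraints. They reach the derivatives of the field, and for some covariances they do force Gaussianity (Section 5).

We show that they never force it when the covariance is continuous and integrable, even if we require normality along every line. For smooth fields with isotropic Gaussian joint densities, normalized so that the field and its first partial derivatives have unit variance, we prove that the mean Euler characteristic per unit area is
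$$
\chi(u)=\frac{\phi(u)}{2\pi}\Big[u-E\big\{(\Delta Y+2Y)\log\|\nabla Y\|\ \big|\ Y=u\big\}\Big]
$$
for almost every $u$, where $\phi$ is the standard normal density. The first term is the Gaussian formula. The conditional expectation is at most $\tau$ in absolute value, where $\tau^2+1$ is the fourth spectral moment. For integrable covariances, the joint densities do not determine it at any level. For every large $\tau$, there are fields for which it has order $\tau$, with either sign, on the whole range $|u|\le\tau$.

There are several related lines of work. Föllmer, Wu, and Yor (2000) constructed processes that share the $k$-dimensional distributions of Brownian motion without being Brownian. On lattices, different stationary models with equal low-order distributions were given by Julesz, Gilbert, and Victor (1978) and Bradley and Pruss (2009). Zinn and Harvey (2003) produced fields with a Gaussian marginal, nearly equal covariances, and very different connectivity, but did not match the joint densities. Our construction borrows a finite-dimensional idea: multiplying a Fourier transform by a polynomial hides a perturbation from all projections in the zero set of that polynomial (Bélisle, Massé, and Ransford 1997; Cuesta-Albertos, Fraiman, and Ransford 2007). We implant such a perturbation in a stationary field without changing its covariance or reducing its smoothness.

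On the geometric side, it is classical that two-site probabilities determine the mean perimeter; see Galerne (2011). Lachièze-Rey (2019) expressed the mean Euler characteristic through three-site probabilities. Our results show that three sites cannot be reduced to two even under exact bivariate normality, and they quantify the loss. We use the level-integral approach of Biermé and Desolneux (2020), who also exploit stationarity through integration by parts. The first-order effect of third cumulants on the Euler characteristic was computed by Matsubara (1994), whereas the formulas below are exact. To our knowledge, the construction, the identity above, and the bounds on $\chi$ are new.

The article is organized as follows. Section 2 defines the geometric quantities and gives the construction, and Section 3 lists the assumptions. Section 4 describes what the joint densities determine. Sections 5 and 6 show that they determine neither Gaussianity nor the Euler characteristic. Section 7 contains examples and remaining issues. The proofs are in Section 8.

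## 2. METHODOLOGY

### 2.1 Boundary Length and Euler Characteristic

Let $\{Y(\mathbf s):\mathbf s\in\mathbb R^2\}$ be strictly stationary, with twice continuously differentiable ($C^2$) paths and marginal density $f$. Written without an argument, $Y$, $V$, $H$, and $\Delta Y$ denote the value, gradient, Hessian, and Laplacian at the origin. When $V\ne\mathbf 0$, let $H_\parallel$ and $H_\perp$ be the second derivatives in the unit directions parallel and perpendicular to $V$. Thus $H_\parallel+H_\perp=\Delta Y$.

By Sard's theorem, for almost every $u$ the boundary of the excursion set is almost surely a $C^2$ curve. Its signed curvature is $-H_\perp/\|V\|$. Let $\ell(u)$ be its mean length in the unit square, and let $2\pi\chi(u)$ be the mean integral of its curvature there. The outer boundary of an island has total curvature $2\pi$ and the boundary of a hole has total curvature $-2\pi$, so $\chi(u)$ is the mean Euler characteristic per unit area. Under Assumption (I) below, the coarea formula gives
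$$
\ell(u)=f(u)E(\|V\|\mid Y=u),\qquad \chi(u)=-\frac{f(u)}{2\pi}E(H_\perp\mid Y=u); \tag{2.1}
$$
see Biermé and Desolneux (2020). These functions are defined almost everywhere, and we use the continuous version whenever there is one.

### 2.2 Constructing the Fields

Let $C$ be a covariance function and $G$ the centered stationary Gaussian field with covariance $C$. We say that $Y$ is *Gaussian on a set* if its restriction to that set has the same finite-dimensional distributions as the restriction of $G$. The idea is to remove from $G$ some localized polynomials with Gaussian coefficients and to put them back with other coefficients.

*Step 1 (Local polynomials).* Fix $m\ge1$ and put $n=(m+1)(m+2)/2$. For $\mathbf s=(s_1,s_2)$, let $\mathbf q(\mathbf s)\in\mathbb R^n$ have entries $\binom{j+k}{j}^{1/2}s_1^js_2^k$, $j+k\le m$, ordered by degree. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,A'\rangle=\mathrm{tr}(AA')$ and norm $\|A\|$. Write $A_{00}$ for the upper left entry of $A$. For a real Schwartz function $w$ on $\mathbb R^2$, put
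$$
B(\mathbf s)=w(\mathbf s)\,\mathbf q(\mathbf s)\mathbf q(\mathbf s)^\top .
$$
For a finite linear combination of evaluations, $\mu(F)=\sum_jc_jF(\mathbf s_j)$, define
$$
Q(\mu)=E\{\mu(G)^2\},\qquad M_{\mathbf z}(\mu)=\mu\{B(\cdot-\mathbf z)\}.
$$
Call a set $Z\subset\mathbb R^2$ *separated* if its points are at mutual distances at least 1. Call $w$ *admissible* if $w\not\equiv0$ and
$$
\sum_{\mathbf z\in Z}\|M_{\mathbf z}(\mu)\|^2\le Q(\mu)\quad\text{for all }\mu\text{ and all separated }Z. \tag{2.2}
$$
Lemma 2 supplies admissible functions.

*Step 2 (Coefficients).* For finitely many real numbers $\theta_l$ and $\epsilon_l$, let
$$
\Psi(A)=i^n\det(A)\,e^{\|A\|^2/4}\sum_l\epsilon_le^{i\theta_lA_{00}},\qquad A\in\mathcal S. \tag{2.3}
$$
If the $\epsilon_l$ are small enough, then $e^{-\|A\|^2/2}\{1+\Psi(A)\}$ is the characteristic function of a probability distribution $\nu$ on $\mathcal S$ (Lemma 3).

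*Step 3 (The field).* Let $\Pi$ consist of those points of a unit-rate Poisson process that have no other point within distance 1 (Matérn 1960). This process is separated, stationary, and isotropic, with intensity $\rho=e^{-\pi}$. Its restrictions to sets more than 2 apart are independent.

Let $w$ be admissible. Given $\Pi$, take independent standard normal elements $\Xi^0_{\mathbf z}$, $\mathbf z\in\Pi$, of $\mathcal S$ that are jointly Gaussian with $G$ and satisfy $E\{G(\mathbf s)\Xi^0_{\mathbf z}\mid\Pi\}=B(\mathbf s-\mathbf z)$. Independently of these, draw $\Xi_{\mathbf z}$, $\mathbf z\in\Pi$, independently from $\nu$. Define
$$
Y(\mathbf s)=G(\mathbf s)+\sum_{\mathbf z\in\Pi}\big\langle\Xi_{\mathbf z}-\Xi^0_{\mathbf z},\,B(\mathbf s-\mathbf z)\big\rangle. \tag{2.4}
$$
Lemma 3 shows that this is well defined and that
$$
Ee^{i\mu(Y)}=e^{-Q(\mu)/2}\,E\prod_{\mathbf z\in\Pi}\big[1+\Psi\{M_{\mathbf z}(\mu)\}\big]. \tag{2.5}
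$$
When the sites of $\mu$ lie on a line, every $M_{\mathbf z}(\mu)$ is singular, and the determinant in (2.3) makes the product equal to 1.

## 3. ASSUMPTIONS AND NOTATION

**Assumption (I)** (spatial process): $Y$ is strictly stationary, has $C^2$ paths and a marginal density, and
$$
E(Y^2+\|V\|^4+\|H\|^2+\log^2\|V\|)<\infty .
$$

**Assumption (II)** (short memory): $C$ is a continuous, integrable covariance function on $\mathbb R^2$ with $C(\mathbf 0)=1$. We write $S$ for its spectral density, which is continuous.

**Assumption (II′)**: Assumption (II) holds, $C$ has bounded support, and $S(\boldsymbol\omega)\ge c(1+\|\boldsymbol\omega\|)^{-\gamma}$ for some $c,\gamma>0$.

**Assumption (III)** (isotropy and smoothness): $C(\mathbf s)$ depends only on $\|\mathbf s\|$, the field $G$ has $C^2$ paths, and $EG^2=E(\partial_1G)^2=1$.

The last equalities in Assumption (III) only fix the units. Assumptions (II) and (III) hold, after scaling, for the squared exponential covariance and for Matérn covariances with smoothness above 2. Assumptions (II′) and (III) hold, after scaling, for a Matérn covariance with smoothness above 3 multiplied by an infinitely differentiable isotropic covariance of bounded support. Indeed, the spectral density of the product is a convolution, which inherits the Matérn lower bound.

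Under Assumption (III), put
$$
\tau^2=E(\partial_1^2G)^2-1,\qquad \sigma^2=E(\Delta G+2G)^2,\qquad \chi_G(u)=\frac{u\phi(u)}{2\pi}.
$$
The matrix $\nabla^2G+GI$ is uncorrelated with $(G,\nabla G)$ and hence independent of it. So (2.1) shows that $\chi_G$ is the mean Euler characteristic of $G$.

*Mixing* is meant in the sense of ergodic theory. A field is *finitely dependent* if its restrictions to any two sets more than some fixed distance apart are independent. It is *isotropic* if its whole distribution is invariant under rotations and reflections. The letter $K$ denotes a finite constant whose value may change.

## 4. WHAT THE JOINT DENSITY FUNCTIONS DETERMINE

Our first result needs neither normality nor isotropy.

**Theorem 1.** Let $Y$ and $\tilde Y$ satisfy Assumption (I) and have the same distribution at every pair of sites.

(a) $(Y,V)$ and $(\tilde Y,\tilde V)$ have the same distribution. In particular, $\ell=\tilde\ell$.

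(b) For almost every $u$,
$$
\chi(u)-\tilde\chi(u)=-\frac{f(u)}{2\pi}\Big\{E(\Delta Y\log\|V\|\mid Y=u)-E(\Delta\tilde Y\log\|\tilde V\|\mid\tilde Y=u)\Big\}.
$$

(c) If the two fields also have the same regression functions $E\{Y(\mathbf s_3)\mid Y(\mathbf s_1),Y(\mathbf s_2)\}$ for all triples of sites, then $\chi=\tilde\chi$.

Thus the only three-site information needed for the Euler characteristic is a conditional mean. With Gaussian joint densities, we can bound the error made by doing without it.

**Theorem 2.** Let $C$ satisfy Assumption (III), and let $Y$ be a centered, strictly stationary, bi-Gaussian field with covariance $C$ and $C^2$ paths. Then Assumption (I) holds and $(Y,V)$ is standard normal in $\mathbb R^3$. With $R=\Delta Y+2Y$, for almost every $u$,
$$
\chi(u)=\chi_G(u)-\frac{\phi(u)}{2\pi}E(R\log\|V\|\mid Y=u) \tag{4.1}
$$
and
$$
\frac{(u-\tau)\phi(u)}{2\pi}\le\chi(u)\le\frac{(u+\tau)\phi(u)}{2\pi}. \tag{4.2}
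$$
Moreover,
$$
\int\frac{\{\chi(u)-\chi_G(u)\}^2}{\phi(u)}\,du\le\frac{\sigma^2}{96}. \tag{4.3}
$$

*Remark.* By (4.2), the Gaussian formula has relative error at most $\tau/|u|$. Its asymptotic validity at high levels therefore needs only bivariate normality. No mixing is assumed, and isotropy is required only of the joint densities.

## 5. NON-GAUSSIAN FIELDS WITH GAUSSIAN JOINT DENSITY FUNCTIONS

By a curve of degree at most $m$ we mean the zero set of a nonzero real polynomial of degree at most $m$.

**Theorem 3.** Let $C$ satisfy Assumption (II), and let $m\ge1$. There is a strictly stationary, mixing field with covariance $C$ that is Gaussian on every curve of degree at most $m$ but is not a Gaussian field. It can be chosen so that, in addition:

(a) it differs from $G$ by a field with infinitely differentiable paths;

(b) it is isotropic if $C$ is isotropic;

(c) it is finitely dependent if Assumption (II′) holds.

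Any $m$ lines, and any $m(m+3)/2$ sites, lie on a curve of degree at most $m$. Hence no test based on $m$ prescribed transects can distinguish this field from $G$, however long and densely sampled the transects are. For $m\ge2$, the joint density estimators of Lu and Tjøstheim (2014) have exactly the same means and covariances under the two fields, for all fixed sites and bandwidths, because these moments involve at most four sites at a time. In case (c), the field also satisfies the α-mixing condition of that article.

*Remark.* Assumption (II) cannot simply be dropped. Let $C(\mathbf s)=\sum_{j=1}^ra_j\cos(\boldsymbol\omega_j^\top\mathbf s)$, with $a_j>0$ and with the $\boldsymbol\omega_j$ linearly independent over the rationals. A centered field with this covariance has the spectral representation $Y(\mathbf s)=\mathrm{Re}\sum_jZ_je^{i\boldsymbol\omega_j^\top\mathbf s}$. By Kronecker's theorem, the vectors $c\,(e^{i\boldsymbol\omega_j^\top\mathbf s}+e^{i\boldsymbol\omega_j^\top\mathbf s'})_{j\le r}$, with $c>0$ and $\mathbf s,\mathbf s'\in\mathbb R^2$, are dense in $\mathbb C^r$. Every real linear functional of $(Z_j)$ is therefore a limit of variables $c\{Y(\mathbf s)+Y(\mathbf s')\}$. For this covariance, bi-Gaussian implies Gaussian.

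## 6. THE EULER CHARACTERISTIC UNDER ISOTROPIC GAUSSIAN JOINT DENSITY FUNCTIONS

We now take $m=1$, so that $\mathbf q(\mathbf s)=(1,s_1,s_2)^\top$. For $a\in\mathbb R$ and $\mathbf b,\mathbf x\in\mathbb R^2$, put
$$
N_{\mathbf x}(a,\mathbf b)=aB(\mathbf x)+b_1\partial_1B(\mathbf x)+b_2\partial_2B(\mathbf x).
$$
Under Assumption (III), applying (2.2) to difference quotients gives
$$
\|N_{\mathbf x}(a,\mathbf b)\|^2\le a^2+\|\mathbf b\|^2. \tag{6.1}
$$
Let $p_{\mathbf x,\theta}$ be the normal density on $\mathbb R\times\mathbb R^2$ with mean $\theta\,(w(\mathbf x),\nabla w(\mathbf x))$ and with covariance matrix given by the quadratic form $a^2+\|\mathbf b\|^2-\|N_{\mathbf x}(a,\mathbf b)\|^2/2$. By (6.1), this matrix lies between $I/2$ and $I$.

**Proposition 1.** Under Assumptions (II) and (III), the field (2.4) with $m=1$ has the continuous mean Euler characteristic
$$
\chi(u)=\chi_G(u)+2\rho\sum_l\epsilon_l\int w^3(\mathbf x)\,p_{\mathbf x,\theta_l}(u,\mathbf 0)\,d\mathbf x. \tag{6.2}
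$$

Formula (6.2) has no remainder: it is exactly linear in the $\epsilon_l$. To state its consequences, let $\mathcal L(C)$ be the class of strictly stationary, isotropic, mixing fields with covariance $C$ that have $C^2$ paths, are Gaussian on every line, and have continuous $\chi$. All members of $\mathcal L(C)$ have the same joint densities as $G$.

**Theorem 4.** Let $C$ satisfy Assumptions (II) and (III).

(a) For any distinct levels $u_1,\dots,u_r$, the set of vectors $(\chi(u_1),\dots,\chi(u_r))$ attained in $\mathcal L(C)$ contains a neighborhood of $(\chi_G(u_1),\dots,\chi_G(u_r))$ in $\mathbb R^r$.

(b) If $\int C>0$, then $\mathcal L(C)$ contains two fields with $\chi_-(u)<\chi_G(u)<\chi_+(u)$ for every real $u$.

These deviations may be small. The next theorem shows that, for suitable covariances, they are as large as (4.2) allows, apart from a constant factor.

**Theorem 5.** There are absolute constants $c\in(0,1]$ and $\tau_0>0$ with the following property. For every $\tau\ge\tau_0$, there are a covariance $C$ satisfying Assumptions (II) and (III) with this value of $\tau$, and two finitely dependent fields in $\mathcal L(C)$, such that
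$$
\chi_-(u)\le\frac{(u-c\tau)\phi(u)}{2\pi},\qquad \chi_+(u)\ge\frac{(u+c\tau)\phi(u)}{2\pi}\qquad\text{for all }|u|\le\tau .
$$
In particular, $\chi_-(u)<0<\chi_+(u)$ whenever $|u|<c\tau$.

Thus isotropic Gaussian joint densities always fix the sign of the mean Euler characteristic for $|u|>\tau$, and they may fail to fix it anywhere in $|u|<c\tau$.

## 7. EXAMPLES AND REMAINING ISSUES

For $C(\mathbf s)=e^{-\|\mathbf s\|^2/2}$ we have $\tau^2=2$. For the Matérn covariance with smoothness $\kappa>2$ we have $\tau^2=(2\kappa-1)/(\kappa-2)$. Theorems 2–4 apply to both.

For the Bessel covariance $C(\mathbf s)=J_0(\sqrt2\,\|\mathbf s\|)$, the spectrum lies on a circle and $\sigma=0$. By (4.3), bivariate normality then forces $\chi=\chi_G$ for every stationary field with $C^2$ paths. This covariance is not integrable, so Assumption (II) cannot be dropped from Theorem 4 either.

We have not determined the exact range of $\chi(u)$ for a fixed integrable covariance, the best constant in Theorem 5, or whether (4.2) has the right order for $|u|$ much larger than $\tau$.

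## 8. THE PROOFS OF THE MAIN THEOREMS

### 8.1 Proofs for Section 4

**Lemma 1.** (a) Let $U$ be a stationary $\mathbb R^2$-valued field with $C^1$ paths. If $U(\mathbf 0)$ and $\operatorname{div}U(\mathbf 0)$ are integrable, then $E\operatorname{div}U(\mathbf 0)=0$.

(b) Let $X$ be a stationary field with $C^2$ paths, and let $\mathbf e$ be a unit vector with $E(\partial_{\mathbf e}^2X)^2<\infty$. Then $h^{-2}\{X(h\mathbf e)-2X(\mathbf 0)+X(-h\mathbf e)\}\to\partial^2_{\mathbf e}X(\mathbf 0)$ in $L^2$ as $h\to0$.

*Proof.* For (a), take expectations in the divergence theorem on the unit square. The contributions of opposite sides cancel. In (b), the quotient converges almost surely. It is a weighted average of $\partial_{\mathbf e}^2X$ over a segment, so its squares are uniformly integrable by Jensen's inequality and stationarity. □

Below, $g$ is an infinitely differentiable function on $\mathbb R$ with compact support, and dots denote its derivatives.

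*Proof of Theorem 1.* (a) The variable
$$
T_h=aY(\mathbf 0)+h^{-1}\{Y(h\mathbf b)-Y(\mathbf 0)\}
$$
involves at most two sites and converges almost surely to $aY+\mathbf b^\top V$ as $h\to0$. The Cramér–Wold device gives the first claim, without any moment condition. The second follows from (2.1).

(b) Lemma 1(a) with $U=g(Y)V$ gives
$$
E\{g(Y)\Delta Y\}=-E\{\dot g(Y)\|V\|^2\}. \tag{8.1}
$$
Next take $U=g(Y)L_\eta V$, where $L_\eta=\frac12\log(\|V\|^2+\eta)$ and $0<\eta\le1$. Then
$$
\operatorname{div}U=\{\dot g(Y)\|V\|^2+g(Y)\Delta Y\}L_\eta+g(Y)\frac{V^\top HV}{\|V\|^2+\eta}.
$$
Since $|L_\eta|\le1+|\log\|V\||$, Assumption (I) allows dominated convergence as $\eta\to0$. Hence
$$
E\{g(Y)H_\parallel\}=-E\big[\{\dot g(Y)\|V\|^2+g(Y)\Delta Y\}\log\|V\|\big].
$$
Combining this with (2.1), (8.1), and $-H_\perp=H_\parallel-\Delta Y$, we obtain
$$
2\pi\int g(u)\chi(u)\,du=E\{\dot g(Y)\|V\|^2(1-\log\|V\|)\}-E\{g(Y)\Delta Y\log\|V\|\}.
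$$
By (a), the first term on the right is the same for both fields. As $g$ is arbitrary, (b) follows.

(c) Under the additional hypothesis, $E\{Y(\mathbf s)e^{iT_h}\}$ is the same for both fields, for all $\mathbf s$. By Lemma 1(b), so is $E(\Delta Ye^{iT_h})$. Letting $h\to0$, so is $E\{\Delta Ye^{i(aY+\mathbf b^\top V)}\}$. By uniqueness of Fourier transforms, the two fields have the same regression function $E(\Delta Y\mid Y,V)$. The right-hand side in (b) therefore vanishes. □

*Proof of Theorem 2.* The proof of Theorem 1(a) shows that $(Y,V)$ is distributed as $(G,\nabla G)$, which is standard normal. The second difference quotients of $Y$ have the same second moments as those of $G$, and these are bounded. Fatou's lemma gives $E(\partial_{\mathbf e}^2Y)^2<\infty$ for every $\mathbf e$, so $E\|H\|^2<\infty$. Thus both $Y$ and $G$ satisfy Assumption (I). Lemma 1(b) also gives $ER^2=\sigma^2$.

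Apply Theorem 1(b) with $\tilde Y=G$, writing $\Delta Y=R-2Y$ and likewise for $G$. The terms in $Y\log\|V\|$ cancel. The variable $\Delta G+2G$ is centered and independent of $(G,\nabla G)$, so it contributes nothing. This proves (4.1).

Put $D=E(R\log\|V\|\mid Y)$. By (8.1) and Gaussian integration by parts,
$$
E\{g(Y)\Delta Y\}=-2E\dot g(Y)=-2E\{Yg(Y)\},
$$
so $E(R\mid Y)=0$. The variable $\|V\|^2/2$ is standard exponential and independent of $Y$, so $\operatorname{var}(\log\|V\|\mid Y)=\pi^2/24$. By the Cauchy–Schwarz inequality,
$$
D^2\le\frac{\pi^2}{24}E(R^2\mid Y). \tag{8.2}
$$
The left-hand side of (4.3) equals $ED^2/(4\pi^2)$, so (4.3) follows.

To prove (4.2), put $W=H+YI$. We first show that, for every unit vector $\mathbf e$,
$$
E\{(\mathbf e^\top W\mathbf e)^2\mid Y\}=\tau^2. \tag{8.3}
$$
Let primes denote derivatives in the direction $\mathbf e$, and let $k$ be a primitive of $g$, so that $\{k(Y)\}''=g(Y)Y''+\dot g(Y)Y'^2$. Lemma 1(a), applied to $\dot g(Y)Y'^3\mathbf e$ and to $Yg(Y)Y'\mathbf e$, gives
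$$
\begin{aligned}
E\{g(Y)Y''^2\}&=E[\{k(Y)\}''Y'']+\tfrac13E\{\ddot g(Y)Y'^4\},\\
E\{g(Y)YY''\}&=-E[\{g(Y)+Y\dot g(Y)\}Y'^2].
\end{aligned}
$$
By Lemma 1(b), $E[\{k(Y)\}''Y'']$ is a limit of linear combinations of the two-site moments $E[k\{Y(\mathbf s)\}Y(\mathbf s')]$. The other terms on the right depend only on the distribution of $(Y,V)$. Hence $E\{g(Y)(Y''+Y)^2\}$ has the same value as for $G$, namely $\tau^2Eg(Y)$. This proves (8.3).

The trace of $W$ is $R$. Write its eigenvalues as $R/2\pm\Lambda$, with $\Lambda\ge0$. If $\mathbf e$ makes an angle $\vartheta$ with the leading eigenvector, then $\mathbf e^\top W\mathbf e=R/2+\Lambda\cos2\vartheta$. Averaging (8.3) over four fixed directions spaced $\pi/4$ apart gives
$$
\tfrac14E(R^2\mid Y)+\tfrac12E(\Lambda^2\mid Y)=\tau^2. \tag{8.4}
$$
Comparison of (2.1) with (4.1) shows that $D=E(H_\perp+Y\mid Y)$. Since $|H_\perp+Y-R/2|\le\Lambda$ and $E(R\mid Y)=0$, we get $D^2\le E(\Lambda^2\mid Y)$. Inserting this and (8.2) into (8.4) yields
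$$
\tau^2\ge\Big(\frac6{\pi^2}+\frac12\Big)D^2\ge D^2,
$$
which proves (4.2). □

### 8.2 Proofs for Section 5

**Lemma 2.** Under Assumption (II), there is an admissible $w$. It can be chosen

(a) radial with $\int w^k>0$ for all integers $k\ge2$, if $C$ is isotropic;

(b) radial and nonnegative, if $\int C>0$;

(c) radial, nonnegative, and of bounded support, under Assumption (II′).

*Proof.* The open discs of radius $1/2$ about the points of a separated set $Z$ are disjoint. On each disc, Sobolev's inequality bounds the squared value of a function at the center by $K$ times the integral of its squared derivatives of orders 0 to 2. Apply this to $\mathbf z\mapsto M_{\mathbf z}(\mu)$, sum over the discs, and use Plancherel's theorem. With $\hat\mu(\boldsymbol\omega)=\sum_jc_je^{i\boldsymbol\omega^\top\mathbf s_j}$, we obtain
$$
\sum_{\mathbf z\in Z}\|M_{\mathbf z}(\mu)\|^2\le K\int(1+\|\boldsymbol\omega\|^2)^2\,\|\hat B(\boldsymbol\omega)\|^2\,|\hat\mu(\boldsymbol\omega)|^2\,d\boldsymbol\omega,
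$$
where $\|\hat B\|^2$ is the sum of the squared moduli of the entries. On the other hand, $Q(\mu)=\int S|\hat\mu|^2$. So a small positive multiple of $w$ is admissible whenever
$$
(1+\|\boldsymbol\omega\|^2)^2\|\hat B(\boldsymbol\omega)\|^2\le KS(\boldsymbol\omega)\quad\text{for all }\boldsymbol\omega. \tag{8.5}
$$

The entries of $\hat B$ are constant multiples of derivatives of $\hat w$. Thus (8.5) holds if $\hat w$ is smooth with compact support in the nonempty symmetric open set $\{S>0\}$. Taking $\hat w$ even, nonnegative, and nonzero proves the first claim.

In case (a), take $\hat w$ radial as well. Then $\int w^k$ is a positive multiple of the $k$-fold convolution of $\hat w$ at the origin. This is positive, because $k$ equally spaced points on a centered circle where $\hat w>0$ sum to zero. In case (b), $S(\mathbf 0)>0$, and we take $w=w_0^2$ with $\hat w_0$ real, smooth, radial, and supported near the origin. In case (c), (8.5) holds for every Schwartz function $w$. □

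**Lemma 3.** Let $w$ be admissible. If $\sum_l|\epsilon_l|$ is below a positive bound depending only on $m$ and the $\theta_l$, then $\nu$ and the field (2.4) exist, $Y-G$ has infinitely differentiable paths, and (2.5) holds.

*Proof.* The function $e^{-\|A\|^2/4+i\theta A_{00}}$ is the characteristic function of a normal density on $\mathcal S$ with covariance $I/2$. The determinant is a real homogeneous polynomial of degree $n$. Multiplication by $i^n\det(A)$ therefore corresponds to applying a real differential operator of order $n$ to this density. The result is real, integrates to zero, and equals the same density times a polynomial. Its absolute value is thus at most a constant times the standard normal density. For small $\epsilon_l$, it follows that $\nu$ is a probability distribution with density at most twice the standard normal density.

Given $\Pi$, the variance prescribed in Step 3 for a finite combination $\mu(G)+\sum_{\mathbf z}\langle A_{\mathbf z},\Xi^0_{\mathbf z}\rangle$ is
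$$
Q(\mu)+2\sum_{\mathbf z}\langle A_{\mathbf z},M_{\mathbf z}(\mu)\rangle+\sum_{\mathbf z}\|A_{\mathbf z}\|^2\ \ge\ \sum_{\mathbf z}\|A_{\mathbf z}+M_{\mathbf z}(\mu)\|^2\ \ge\ 0,
$$
by (2.2). So the required Gaussian family exists. The coefficients in (2.4) have bounded first moments, $B$ is a Schwartz function, and $\Pi$ is separated. Hence the series and all its derivatives converge locally uniformly, almost surely.

Given $\Pi$, the variable $\mu(G)-\sum_{\mathbf z}\langle\Xi^0_{\mathbf z},M_{\mathbf z}(\mu)\rangle$ is centered normal with variance $Q(\mu)-\sum_{\mathbf z}\|M_{\mathbf z}(\mu)\|^2$, and it is independent of the $\Xi_{\mathbf z}$. Multiplying its characteristic function by those of the variables $\langle\Xi_{\mathbf z},M_{\mathbf z}(\mu)\rangle$ and averaging over $\Pi$ gives (2.5). □

We shall repeatedly use the bounds
$$
\|M_{\mathbf z}(\mu)\|\le K_\mu(1+\|\mathbf z\|)^{-3},\qquad \sup_{Z\text{ separated}}\ \sum_{\mathbf z\in Z}(1+\|\mathbf z\|)^{-3}<\infty. \tag{8.6}
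$$
Since $\Psi$ is smooth and $\Psi(0)=0$, they show that the product in (2.5) converges absolutely and is bounded uniformly in $\Pi$. Denote this product by $P_\mu(\Pi)$.

*Proof of Theorem 3.* Increasing $m$ only strengthens the assertion, so we may assume that $n$ is even. Take $w$ from Lemma 2, radial if $C$ is isotropic, and as in Lemma 2(c) under Assumption (II′). The first three steps below are valid for every $m$ and every choice in (2.3) allowed by Lemma 3. Part (a) of the theorem is contained in that lemma.

*Invariance.* Translating $\mu$ in (2.5) amounts to translating $\Pi$, so $Y$ is strictly stationary. The vectors $\mathbf q(\mathbf s)$ span $\mathbb R^n$, and $\mathbf q(\mathbf s)^\top\mathbf q(\mathbf s')=\sum_{j=0}^m(\mathbf s^\top\mathbf s')^j$. Hence, for each orthogonal map $O$ of the plane, $\mathbf q(O\mathbf s)=T_O\mathbf q(\mathbf s)$ with an orthogonal matrix $T_O$ that fixes the first coordinate. The function $\Psi$ is invariant under $A\mapsto T_OAT_O^\top$. If $C$ and $w$ are radial, (2.5) therefore shows that $Y$ is isotropic.

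*Normality on curves.* We have $\mathbf q(\mathbf s-\mathbf z)=U_{\mathbf z}\mathbf q(\mathbf s)$, where $U_{\mathbf z}$ is triangular with unit diagonal. Thus
$$
\det M_{\mathbf z}(\mu)=\det\mu\{w(\cdot-\mathbf z)\,\mathbf q\mathbf q^\top\}. \tag{8.7}
$$
If the sites of $\mu$ lie on a curve of degree at most $m$, then some nonzero vector is orthogonal to all the $\mathbf q(\mathbf s_j)$. The determinant (8.7) vanishes for every $\mathbf z$, and (2.5) reduces to $e^{-Q(\mu)/2}$. In particular, $Y$ is centered and has covariance $C$.

*Mixing.* Let $\mu'_{\mathbf x}$ be the translate by $\mathbf x$ of a second combination $\mu'$, so that $M_{\mathbf z}(\mu+\mu'_{\mathbf x})=M_{\mathbf z}(\mu)+M_{\mathbf z-\mathbf x}(\mu')$. On bounded subsets of $\mathcal S$,
$$
\big|1+\Psi(A+A')-\{1+\Psi(A)\}\{1+\Psi(A')\}\big|\le K\|A\|\,\|A'\|.
$$
Together with (8.6), this gives
$$
P_{\mu+\mu'_{\mathbf x}}(\Pi)-P_\mu(\Pi)P_{\mu'}(\Pi-\mathbf x)\to0\qquad\text{as }\|\mathbf x\|\to\infty,
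$$
uniformly in $\Pi$. The process $\Pi$ is mixing, and $Q(\mu+\mu'_{\mathbf x})\to Q(\mu)+Q(\mu')$ because $C$ vanishes at infinity. Therefore
$$
Ee^{i\mu(Y)+i\mu'_{\mathbf x}(Y)}\to Ee^{i\mu(Y)}\,Ee^{i\mu'(Y)}.
$$
The variables $e^{i\mu(Y)}$ span a dense subspace of the square-integrable functions of the field, so $Y$ is mixing.

Now suppose that $C$ and $w$ have bounded support, and that the sites of $\mu$ are farther than a sufficiently large fixed distance from those of $\mu'$. Then $Q(\mu+\mu')=Q(\mu)+Q(\mu')$ and $P_{\mu+\mu'}=P_\mu P_{\mu'}$. The two factors depend on $\Pi$ in sets more than 2 apart. So (2.5) factorizes exactly, and $Y$ is finitely dependent.

*Non-normality.* Use a single term in (2.3), with $\theta=0$ and $\epsilon\ne0$. Choose sites $\mathbf s_1,\dots,\mathbf s_n$ with $J=\det\{\mathbf q(\mathbf s_1),\dots,\mathbf q(\mathbf s_n)\}\ne0$. Such sites exist in every disc. Since $\int w^n>0$, we can take them so close together that $\Gamma=\int\prod_jw(\mathbf s_j-\mathbf z)\,d\mathbf z>0$. For $\mu(F)=t\sum_jF(\mathbf s_j)$, the determinant (8.7) equals $t^nJ^2\prod_jw(\mathbf s_j-\mathbf z)$. By (8.6) and Campbell's formula,
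$$
EP_\mu(\Pi)=1+i^nt^n\epsilon\rho J^2\Gamma+O(|t|^{n+1}),\qquad t\to0.
$$
This differs from 1 for small $t\ne0$. Since $\mu(Y)$ has mean zero and variance $Q(\mu)$, it is not normal. □

### 8.3 Proofs for Section 6

*Proof of Proposition 1.* For $|t|\le1$, consider the functional
$$
\mu_t(F)=aF(\mathbf 0)+\mathbf b^\top\nabla F(\mathbf 0)+t\{\Delta F(\mathbf 0)+2F(\mathbf 0)\}.
$$
It is a limit of difference quotients for which (8.6) holds with a common constant. By dominated convergence, (2.5) extends to $\mu_t$. Here $\mu_t(Y)=aY+\mathbf b^\top V+tR$ and $Q(\mu_t)=a^2+\|\mathbf b\|^2+\sigma^2t^2$.

Put $\mathbf x=-\mathbf z$, and evaluate $w$ and its derivatives at $\mathbf x$. By (8.7),
$$
\det M_{\mathbf z}(\mu_t)=\det\begin{pmatrix}(a+2t)w+\mathbf b^\top\nabla w+t\Delta w&(w\mathbf b+2t\nabla w)^\top\\ w\mathbf b+2t\nabla w&2twI\end{pmatrix}=-2tw^3\|\mathbf b\|^2+O(t^2). \tag{8.8}
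$$
Also $M_{\mathbf z}(\mu_0)=N_{\mathbf x}(a,\mathbf b)$, whose upper left entry is $aw+\mathbf b^\top\nabla w$. Since $n=3$,
$$
\Psi\{M_{\mathbf z}(\mu_t)\}=2it\,w^3\|\mathbf b\|^2e^{\|N_{\mathbf x}(a,\mathbf b)\|^2/4}\sum_l\epsilon_le^{i\theta_l(aw+\mathbf b^\top\nabla w)}+O(t^2).
$$
For fixed $a$ and $\mathbf b$, both remainders are bounded by $Kt^2(1+\|\mathbf z\|)^{-3}$. Hence
$$
P_{\mu_t}(\Pi)=1+\sum_{\mathbf z\in\Pi}\Psi\{M_{\mathbf z}(\mu_t)\}+O(t^2),
$$
uniformly in $\Pi$. Differentiating (2.5) at $t=0$ and using Campbell's formula, we find
$$
E\{Re^{i(aY+\mathbf b^\top V)}\}=2\rho\|\mathbf b\|^2\sum_l\epsilon_l\int w^3(\mathbf x)\,\hat p_{\mathbf x,\theta_l}(a,\mathbf b)\,d\mathbf x,
$$
where $\hat p_{\mathbf x,\theta}$ is the characteristic function of $p_{\mathbf x,\theta}$. Thus the signed measure $E[R\,1\{(Y,V)\in\cdot\,\}]$ has density
$$
-2\rho\sum_l\epsilon_l\int w^3(\mathbf x)\,\Delta_{\mathbf v}p_{\mathbf x,\theta_l}(u,\mathbf v)\,d\mathbf x .
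$$
Multiply by $\log\|\mathbf v\|$ and integrate over $\mathbf v$. Fubini's theorem applies, because the normal densities have bounded means and covariance matrices between $I/2$ and $I$. For every Schwartz function $p$ on the plane, $\int\log\|\mathbf v\|\,\Delta p(\mathbf v)\,d\mathbf v=2\pi p(\mathbf 0)$. Therefore
$$
\phi(u)E(R\log\|V\|\mid Y=u)=-4\pi\rho\sum_l\epsilon_l\int w^3(\mathbf x)\,p_{\mathbf x,\theta_l}(u,\mathbf 0)\,d\mathbf x .
$$
The field is stationary and bi-Gaussian with $C^2$ paths, so (4.1) applies and gives (6.2). Continuity follows by dominated convergence. □

*Proof of Theorem 4.* By Proposition 1 and the first three steps in the proof of Theorem 3, the field (2.4) with $m=1$ and radial $w$ belongs to $\mathcal L(C)$. For (b), take $w\ge0$ from Lemma 2(b) and a single term in (2.3). The integral in (6.2) is positive for every $u$, and $\epsilon$ may have either sign.

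For (a), take $w$ from Lemma 2(a). For $\alpha\in\mathbb R$, define
$$
d_\alpha(u)=\int w^3(\mathbf x)\,\phi\{u-\alpha w(\mathbf x)\}\,e^{-\alpha^2\|\nabla w(\mathbf x)\|^2/2}\,d\mathbf x .
$$
We claim that the vectors $(d_\alpha(u_j))_{j\le r}$, $\alpha\in\mathbb R$, span $\mathbb R^r$. Let $(c_j)$ be a nonzero vector and put $F(y)=\sum_jc_j\phi(u_j-y)$. This function is analytic. It is not identically zero, since the functions $e^{u_jy}$ are linearly independent. So $F(y)=F_ky^k+O(|y|^{k+1})$ near zero, for some $k\ge0$ and $F_k\ne0$. As $\alpha\to0$,
$$
\sum_jc_jd_\alpha(u_j)=F_k\alpha^k\int w^{k+3}+O(|\alpha|^{k+1}),
$$
which is nonzero for small $\alpha\neq0$. No nonzero vector is orthogonal to all the vectors in question, and the claim follows.

Choose $\alpha_1,\dots,\alpha_r$ such that the matrix $(d_{\alpha_l}(u_j))$ is invertible. For $0<\delta\le1$, run the construction with the admissible function $\delta w$ and with $\theta_l=\alpha_l/\delta$. The density $p_{\mathbf x,\theta_l}$ then has mean $\alpha_l(w(\mathbf x),\nabla w(\mathbf x))$, and its covariance matrix tends to $I$ as $\delta\to0$. By (6.2) and dominated convergence,
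$$
\chi(u_j)-\chi_G(u_j)=\frac{\rho\delta^3}{\pi}\sum_{l=1}^r\Omega_{jl}(\delta)\,\epsilon_l,\qquad \Omega_{jl}(\delta)\to d_{\alpha_l}(u_j),
$$
where $\Omega(\delta)$ does not depend on the $\epsilon_l$. Fix $\delta$ so small that $\Omega(\delta)$ is invertible. By Lemma 3, $(\epsilon_1,\dots,\epsilon_r)$ may range over a neighborhood of the origin. Its image under an invertible linear map is again such a neighborhood. □

*Proof of Theorem 5.* Fix once and for all a covariance $C_1$ satisfying Assumptions (II′) and (III). Let $\tau_0$ be its value of $\tau$, and put $\lambda=\tau_0^2+1$. Let $X_\pm$ be the fields (2.4) for $C_1$, with $m=1$, with $w$ from Lemma 2(c), and with a single term $\theta=0$, $\epsilon=\pm\epsilon_0$ in (2.3), where $\epsilon_0>0$ is fixed. Let $G_1$ be an independent centered Gaussian field with covariance $C_1$. For $0<\delta\le1$, put $L=(2-\delta^2)^{1/2}$ and
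$$
Y_\pm(\mathbf s)=2^{-1/2}\{L\,G_1(\mathbf s/L)+\delta X_\pm(\mathbf s/\delta)\}.
$$
These fields are stationary, isotropic, finitely dependent, and Gaussian on every line, and they have $C^2$ paths. Their common covariance satisfies Assumptions (II) and (III), with
$$
\tau^2+1=\frac\lambda2\,(L^{-2}+\delta^{-2}).
$$
Thus $\tau$ is continuous in $\delta$, equals $\tau_0$ at $\delta=1$, and tends to infinity as $\delta\to0$. So every $\tau\ge\tau_0$ occurs. Since $L\ge\delta$, we also have
$$
\tau\delta\le\lambda^{1/2}. \tag{8.9}
$$

By independence and (2.5),
$$
Ee^{i\mu_t(Y_\pm)}=e^{-(a^2+\|\mathbf b\|^2+\sigma^2t^2)/2}\,EP_{\tilde\mu_t}(\Pi),
$$
where $\sigma$ refers to the new covariance and
$$
\tilde\mu_t(F)=2^{-1/2}\{\delta(a+2t)F(\mathbf 0)+\mathbf b^\top\nabla F(\mathbf 0)+t\delta^{-1}\Delta F(\mathbf 0)\}.
$$
For $\tilde\mu_t$, the leading term in (8.8) is multiplied by $2^{-3/2}\delta^{-1}$, and $M_{\mathbf z}(\tilde\mu_0)=2^{-1/2}N_{\mathbf x}(\delta a,\mathbf b)$. The rest of the proof of Proposition 1 is unchanged, and it gives the continuous functions
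$$
\chi_\pm(u)=\chi_G(u)\pm\frac{\rho\epsilon_0}{\sqrt2\,\delta}\int w^3(\mathbf x)\,\tilde p_{\mathbf x}(u,\mathbf 0)\,d\mathbf x. \tag{8.10}
$$
Here $\tilde p_{\mathbf x}$ is the centered normal density whose covariance matrix has the quadratic form $a^2+\|\mathbf b\|^2-\|N_{\mathbf x}(\delta a,\mathbf b)\|^2/4$. By (6.1), this matrix lies between $\operatorname{diag}(1-\delta^2/4,\,3/4,\,3/4)$ and $I$. Since $(1-\delta^2/4)^{-1}\le1+\delta^2/3$,
$$
\tilde p_{\mathbf x}(u,\mathbf 0)\ge(2\pi)^{-3/2}\exp\Big\{-\frac{u^2}{2(1-\delta^2/4)}\Big\}\ge\frac{\phi(u)}{2\pi}\,e^{-\delta^2u^2/6}.
$$
For $|u|\le\tau$, (8.9) gives $\delta^2u^2\le\lambda$ and $\delta^{-1}\ge\tau\lambda^{-1/2}$. As $w\ge0$, (8.10) now yields
$$
\pm\{\chi_\pm(u)-\chi_G(u)\}\ge\frac{c\,\tau\phi(u)}{2\pi},\qquad c=\min\Big\{1,\ \frac{\rho\epsilon_0e^{-\lambda/6}}{(2\lambda)^{1/2}}\int w^3\Big\}>0 .
$$
The constant $c$ depends only on the fixed choices of $C_1$, $w$, and $\epsilon_0$. □
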